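# A SHORT PROOF OF DIMENSION FREE REGRET FOR MULTI-INDEX BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dey, Danait, Bhore and Ghosh (2026) proved that their algorithm `EM-MIB+` has regret $\widetilde O(KT^{2/3})$ in multi-index bandits with entirely monotone rewards. Their analysis uses bracketing entropy, chaining, concentration of empirical processes, and an imported reduction from bandits to regression. We give a short, self-contained proof for the same algorithm that needs none of these results. The main step is linear algebra: on any finite point set, all corner indicators lie close to one subspace of small dimension. This gives the regression rate $\widetilde O(n^{-2/3})$ under every design distribution, and a scalar recursion converts that rate into regret. The proof also shows that a different learning rate attains $\widetilde O(K^{5/6}T^{2/3})$, which previously required an additional assumption on the sampling designs.

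## 1 INTRODUCTION

Index models let a contextual bandit have nonlinear rewards while keeping its effective dimension small. In single-index bandits, the mean reward is an unknown function of one unknown projection of the context (Kang et al., 2025; Ma & Cai, 2025). Dey et al. (2026) allow $r$ projections. Their main upper bound states that, for entirely monotone rewards, `EM-MIB+` has regret $\widetilde O(KT^{2/3})$. This is their Theorem 4.6, stated in full as Theorem C.32. The exponent of $T$ does not depend on $r$, and it matches their lower bound.

Most of the difficulty lies in regression. Fang et al. (2021) obtained the squared error rate $\widetilde O(n^{-2/3})$ on lattice designs. Bibaut & van der Laan (2019) treated random designs with bounded density through bracketing entropy. Dey et al. start from the bracketing bound of Gao (2013) for multivariate distribution functions. They then clip the noise, apply a chaining inequality and the concentration inequality of Bousquet (2002), and peel over dyadic shells. Arm selection distorts the design density, so frequent and rare arms need separate arguments. Finally, they invoke the regret theorem of Simchi-Levi & Xu (2022). We ask:

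> *Can the $T^{2/3}$ bound be proved for the same algorithm without any entropy calculation?*

We show that it can. Beyond linear algebra, the proof needs only basic facts about sub-Gaussian variables, chiefly the bound on the expected maximum of finitely many of them.

### 1.1 Our contributions

**Regression from a trace bound.** We write every corner indicator as a sum of a few dyadic cells, built from the ranks of the sample. We then truncate the spectrum of the point–cell incidence matrix. This replaces bracketing, chaining and peeling. A product of two corner indicators is again a corner indicator, so the same estimate also converts training error into prediction error. No density enters, and all arms are treated together.

**A complete regret proof.** At a fixed context, one number measures the accuracy of the current fit. It obeys a deterministic linear recursion, so we can take expectations directly. No confidence bounds for the fits are needed. We recover the theorem of Dey et al. with their tuning, and obtain $K^{5/6}$ in place of $K$ with another. Their lower bounds and their results on coordinate-wise monotonicity are separate statements, which we do not revisit.

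**Relation to earlier techniques.** The simplification comes from combining known ideas.

- Splitting the noise along a subspace that approximates a dictionary is the projection argument of Dalalyan et al. (2017). Ortelli & van de Geer (2020) use it on planar lattices, and Wang et al. (2016) use a spectral version on graphs.
- The dyadic factorization of corners is standard in discrepancy theory (Matoušek et al., 2020; Nikolov, 2017). García Meixide et al. (2026) apply a trace bound to the matrix of corner indicators itself, but control the stochastic error by bracketing.
- Symmetrization with a negative quadratic term follows Liang et al. (2015) and Zhivotovskiy & Hanneke (2016).
- Our recursion is a compact variant of the induction of Simchi-Levi & Xu (2022). Qin & Zhang (2026) have already carried out such an analysis one context at a time.
- The elementary arguments for the chart and the box follow Dey et al. We include their proofs.

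## 2 Problem formulation and preliminaries

In round $t$, the learner sees a context $X_t\in\mathbb R^d$ and plays an arm $a_t\in[K]$. Its reward and its regret are

$$Y_t=g_{a_t}(LX_t)+\xi_t,\qquad R_T=\sum_{t=1}^T\Big\{\max_a g_a(LX_t)-g_{a_t}(LX_t)\Big\}.$$

The learner knows neither $L\in\mathbb R^{r\times d}$ nor the links $g_a$. Appendix A lists our assumptions. All of them follow from those of Theorem C.32 of Dey et al.

**Entire monotonicity.** A *mixed difference* of $f$ is obtained by taking a forward increment in each coordinate of a nonempty set $S\subseteq[r]$, with the other coordinates fixed. A function on a rectangle is *entirely monotone* if all its mixed differences are nonnegative. The fitted class $\mathcal F_V$ consists of the right-continuous entirely monotone functions on $[0,1]^r$ with

$$|f(\mathbf 0)|\le G_{\max},\qquad f(\mathbf 1)-f(\mathbf 0)\le V_{\max}.$$

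These functions are bounded by $B=G_{\max}+V_{\max}$. We assume $B>0$, since otherwise the regret is zero.

**Canonical coordinates and charts.** Let $[\,V\mid V'\,]$ be an orthonormal row basis of an $r$-dimensional subspace of $\mathbb R^d$, with $V$ square and invertible. The *chart* of the subspace is $V^{-1}[\,V\mid V'\,]$. The matrix $L=[\,I_r\mid W\,]$ is the chart of the true index space, whose orthogonal projector is $P$. A chart $L'$ is *nearby* if $\|L'-L\|_F\le\rho^*$, for a fixed $\rho^*>0$.

**Notation.** We write $z\preceq u$ for the coordinate-wise order, and put

$$\Lambda_n=\big\{r\,(1+\lfloor\log_2 n\rfloor)^{2r+1}\big\}^{1/3}.$$

As in Dey et al., $\widetilde O$ hides logarithms and fixed model parameters, but not powers of $K$.

A variable $\varepsilon$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda\varepsilon}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. It then has mean zero and variance at most $s^2$. The maximum of $q$ such variables has mean at most $s\sqrt{2\log q}$ (Boucheron et al., 2013, Section 2.5).

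## 3 Entirely Monotone Multi-Index Bandits

### 3.1 Entirely monotone regression under an arbitrary design

Consider inputs $Z_i=(U_i,A_i)\in[0,1]^r\times[K]$ and responses $Y_i$, for $i\le n$. Let $n_a$ be the number of observations of arm $a$. A *fit* is any measurable choice of functions $\widehat f(\cdot,a)\in\mathcal F_V$ such that

$$\sum_{i:A_i=a}\{Y_i-\widehat f(U_i,a)\}^2\le\inf_{f\in\mathcal F_V}\sum_{i:A_i=a}\{Y_i-f(U_i)\}^2+n_a^{1/3}.\tag{1}$$

This is least squares with tolerance $n_a^{-2/3}$ in the average loss. An arm with no observations receives the zero function.

**Theorem 3.1** (Regression for all arms). *Let $(Z_i,b_i,\xi_i)_{i\le n}$ be i.i.d., and let $Y_i=f_0(Z_i)+b_i+\xi_i$. Suppose that $f_0(\cdot,a)\in\mathcal F_V$ for every $a$, that $|b_i|\le\beta$, and that $\xi_i$ is $\sigma$-sub-Gaussian given $Z_i$. For an independent copy $Z$ of $Z_1$, every fit satisfies*

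$$\mathbb E\{\widehat f(Z)-f_0(Z)\}^2\le C_0\Lambda_n(K/n)^{2/3}+24\beta^2,$$

*where $C_0$ depends only on $B$ and $\sigma$.*

The exponent has a simple source. Ignore logarithms and take one arm. For every $\omega>0$, all corner indicators on the sample lie within Euclidean distance $\omega$ of a subspace of dimension $n/\omega^2$. Noise inside the subspace costs its dimension, and noise orthogonal to it costs $\omega$. The choice $\omega=n^{1/3}$ gives total squared error $n^{1/3}$. Appendix B contains the proof.

**Remark 3.2** (No condition on the design). *The law of $Z$ is arbitrary, so arm selection cannot affect the bound. The logarithmic power $(2r+1)/3$ is also smaller than the power $q_r=\max\{2,(4r-2)/3\}$ in Theorem 4.1 of Dey et al.*

### 3.2 The epoch-based algorithm: EM-MIB+

The algorithm uses inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020). Given $f\in\mathbb R^K$ and $\gamma>0$, fix a maximizer $\widehat a$ of $f$. The distribution $p=\mathrm{IGW}(f,\gamma)$ is

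$$p(a)=\frac1{K+\gamma\{f(\widehat a)-f(a)\}}\quad(a\ne\widehat a),\qquad p(\widehat a)=1-\sum_{a\neq\widehat a}p(a).$$

---

**Algorithm 1** `EM-MIB+` (Dey et al., 2026)

**Input:** initial length $T_1$, block count $k$, and envelope $\Xi(n)=\min\{4B^2,\ \alpha n^{-2/3}+\zeta\}$.

1. **Subspace.** Play uniformly for $n_{\rm sub}=\lfloor T_1/2\rfloor$ rounds. Compute projector estimates $\widehat P_1,\dots,\widehat P_k$ on disjoint blocks of size $N=\lfloor n_{\rm sub}/k\rfloor$. Around each estimate, take the smallest closed operator-norm ball containing more than $k/2$ of the estimates. Let $\widehat P$ be an estimate whose ball is smallest.
2. **Chart.** Let $\widehat V$ be the leading block of an orthonormal row basis for the range of $\widehat P$. If $\sigma_{\min}(\widehat V)\ge1/(2\kappa_0)$, let $\widehat L$ be the chart of that range. Otherwise use a fixed arm from now on.
3. **Box.** Let $\widehat{\mathcal B}$ be the smallest axis-aligned box containing $\widehat LX_t$ for $n_{\rm sub}<t\le T_1$. If it is degenerate, use a fixed arm from now on. Otherwise let $\widehat S$ be its increasing coordinate-wise affine map onto $[0,1]^r$.
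4. **Retention.** A later round is *retained* if $\widehat LX_t\in\widehat{\mathcal B}$, and then $U_t=\widehat S(\widehat LX_t)$. In all other rounds, use a fixed arm and ignore the reward.
5. **Epochs.** Start with $\widehat f_1=0$. Epoch $m=1,2,\dots$ consists of $2^m$ retained rounds. In each, draw $a_t$ from $\mathrm{IGW}(\widehat f_m(U_t,\cdot),\gamma_m)$, where $\gamma_m=\frac12\sqrt{K/\Xi(2^{m-1})}$. Let $\widehat f_{m+1}$ be a fit to the data of epoch $m$.

---

### 3.3 Regret upper bound

With the constants of Appendix A, define

$$D=\kappa_0^2L_gC_X\sqrt{D_0},\qquad\tau=\min\Big\{\frac1{2\kappa_0},\frac{\rho^*}{2\kappa_0^2\sqrt r}\Big\},\qquad\delta=\|\widehat P-P\|_{\rm op}.$$

**Theorem 3.3** (EM-MIB+ regret). *Suppose Assumptions 1–4 hold, $4\le T_1\le T$, and $N\ge n_{\min}$. Suppose also that $\alpha\ge c\Lambda_TK^{2/3}$ and $\zeta\ge cD^2/N$ for some $c>0$. Then*

$$\mathbb E[R_T]\le C\Big\{G_{\max}T_1+\sqrt{K\alpha}\,T^{2/3}+\sqrt{K\zeta}\,T+G_{\max}T\Big(\frac r{T_1}+\mathbb P(\delta>\tau)\Big)\Big\},\tag{2}$$

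*where $C$ depends only on $c$, $B$ and $\sigma$. Moreover, $\mathbb P(\delta>\tau)\le18D_0/(\tau^2N)$.*

Dey et al. take $k=\lceil16\log T\rceil$ and

$$\alpha=C_*K\{\log(C'eKT^3)\}^{q_r},\qquad\zeta=C_*D_*^2\frac{\log(2T^2)}{n_{\rm sub}},\qquad D_*=68\sqrt r\,D,\tag{3}$$

where $C_*$ and $C'$ are large constants. Their conditions on $T_1$ include

$$n_{\rm sub}\ge k\max\{n_{\min},2\},\qquad34\sqrt{D_0\log(2T^2)/n_{\rm sub}}\le\tau.\tag{4}$$

**Corollary 3.4** (Two tunings). *Suppose Assumptions 1–4 hold.*

*(i) (Theorems 4.6 and C.32 of Dey et al.) With their choice of $k$, and under (3) and (4),*

$$\mathbb E[R_T]\le\widetilde O\big(G_{\max}T_1+KT^{2/3}+\sqrt K\,D_*TT_1^{-1/2}+G_{\max}T/T_1+1\big).$$

*Thus $T_1\asymp T^{2/3}$ gives $\widetilde O(KT^{2/3})$. The choice $T_1\asymp(\sqrt KD_*T/G_{\max})^{2/3}$, when admissible, gives $\widetilde O(KT^{2/3}+G_{\max}^{1/3}K^{1/3}D_*^{2/3}T^{2/3})$.*

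*(ii) Take $k=1$, $T_1=\lceil T^{2/3}\rceil$, $\alpha=\Lambda_TK^{2/3}$ and $\zeta=1/T_1$. For all sufficiently large $T$,*

$$\mathbb E[R_T]=O\big(K^{5/6}T^{2/3}(\log T)^{(2r+1)/6}\big).$$

Both results are proved in Appendix C.

**Remark 3.5** (Dependence on $K$ and calibration). *Dey et al. reach $K^{5/6}$ under a bound on the context density conditional on the selected arm, in every epoch. Part (ii) needs no such bound. It also needs no majority selection, and its tuning does not use $\sigma$, $L_g$, $C_X$ or $D_0$.*

## 4 Conclusion and Future Work

The $T^{2/3}$ regret bound follows from a trace bound, one symmetrization, and a scalar recursion. The dependence on the number of arms is still unresolved: our upper bound has $K^{5/6}$, while the lower bound of Dey et al. has $K^{1/3}$. We do not claim that our logarithmic factors are sharp.

## A ASSUMPTIONS

**Assumption 1** (Contexts and noise). *The contexts are i.i.d., each independent of the past, and $\|X_t\|\le C_X$. The noise variables share one $\sigma$-sub-Gaussian law. Each $\xi_t$ is independent of the past together with $(X_t,a_t)$.*

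**Assumption 2** (Links). *Every $g_a$ is $L_g$-Lipschitz on $\mathbb R^r$ and satisfies $|g_a|\le G_{\max}$.*

**Assumption 3** (Monotone chart). *The leading block $V$ for the true index space satisfies $\|V^{-1}\|_{\rm op}\le\kappa_0$. One axis-aligned rectangle $\mathcal R$ contains the support of $L'X$ for every nearby chart $L'$. On $\mathcal R$, each $g_a$ is entirely monotone and increases by at most $V_{\max}$ between the extreme corners. For every nearby $L'$, the coordinates of $L'X$ have no atoms.*

**Assumption 4** (Subspace estimator). *From $n\ge n_{\min}\ge1$ rounds of uniform exploration, the subspace estimator returns a rank-$r$ orthogonal projector $P'$ with $\mathbb E\|P'-P\|_{\rm op}^2\le D_0/n$.*

Assumption 4 is the mean-square hypothesis of Dey et al., with $D_0=C_2dr/\lambda_r$ in their notation. The absence of atoms is weaker than their density bound. We use it only to exclude a degenerate box.

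## B Details of the Regression Bound

**Roadmap.** We first place the fitted class in the signed convex hull of the corner indicators. We then approximate the corners by a subspace and deduce one noise inequality. Theorem 3.1 follows by applying that inequality twice.

### B.1 Corner indicators

For $z\in[0,1]^r$, let $\chi_z(u)=\mathbf 1\{z\preceq u\}$. Let $\mathcal H$ be the set of functions on $[0,1]^r$ that agree, on each finite set, with some finite sum $\sum_z\theta_z\chi_z$ having $\sum_z|\theta_z|\le1$. This class is convex and symmetric, and its members are bounded by one.

**Lemma B.1** (Corner expansion). *If $f\in\mathcal F_V$, then $f/B\in\mathcal H$. If $h\in\mathcal H$, then $h^2\in\mathcal H$.*

*Proof.* The first claim is the finite expansion used by Fang et al. (2021). Enclose the given finite set in a finite product grid containing $\mathbf 0$ and $\mathbf 1$. On this grid, let $\partial_j$ subtract the value at the preceding grid point in coordinate $j$, and subtract nothing when $z_j=0$. Put $\theta=\partial_1\cdots\partial_rf$. Cumulative summation inverts each $\partial_j$, so $f(u)=\sum_{z\preceq u}\theta_z$ on the grid.

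We have $\theta_{\mathbf 0}=f(\mathbf 0)$. Every other $\theta_z$ is a mixed difference and is therefore nonnegative. These other coefficients sum to $f(\mathbf 1)-f(\mathbf 0)$, so $\sum_z|\theta_z|\le B$.

For the second claim, expand the square and use $\chi_z\chi_{z'}=\chi_{z\vee z'}$, where $\vee$ is the coordinate-wise maximum. □

Given points $u_1,\dots,u_n$, we call $(\chi_z(u_i))_{i\le n}\in\mathbb R^n$ a *corner vector*.

**Lemma B.2** (Corners lie near a small subspace). *Fix $u_1,\dots,u_n\in[0,1]^r$ and put $\ell=1+\lfloor\log_2n\rfloor$. There are at most $(n+1)^r$ corner vectors. For each $\omega>0$, some orthogonal projector $\Pi$ on $\mathbb R^n$ satisfies*

$$\operatorname{rank}\Pi\le n\ell^{2r}/\omega^2,\qquad\|(I-\Pi)\chi\|\le\omega\quad\text{for every corner vector }\chi.$$

*Proof.* For each coordinate $j$, list the indices in decreasing order of $u_{ij}$, breaking ties arbitrarily. The set $\{i:u_{ij}\ge z_j\}$ is an initial segment of this list. A corner vector is the indicator of an intersection of $r$ such segments. This proves the count.

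For each $p=0,\dots,\ell-1$, cut each list into consecutive blocks of length $2^p$, allowing a shorter last block. Blocks with different $p$ count as distinct. Each index lies in exactly $\ell$ blocks of each list. Each initial segment is a disjoint union of at most $\ell$ blocks, by the binary expansion of its length.

A *cell* is a choice of one block from each list. It contains the indices common to those $r$ blocks. Let $M$ be the incidence matrix with a row for each index and a column for each cell. Every row has $\ell^r$ ones, and every corner is a disjoint union of at most $\ell^r$ cells. Hence

$$\operatorname{tr}(MM^\top)=n\ell^r,\qquad\chi=Mx\ \text{ for some }x\text{ with }\|x\|^2\le\ell^r.$$

Let $\Pi$ project onto the span of the eigenvectors of $MM^\top$ with eigenvalue greater than $\omega^2/\ell^r$. The trace identity gives the rank bound. Also $\|(I-\Pi)M\|_{\rm op}^2\le\omega^2/\ell^r$, so $\|(I-\Pi)\chi\|\le\omega$. □

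### B.2 A noise inequality

Let $\mathcal H_K$ be the set of functions $h$ on $[0,1]^r\times[K]$ with $h(\cdot,a)\in\mathcal H$ for every $a$. On a finite sample, its vectors of values form a polytope determined by the arms and by the order of the coordinates. The suprema below are therefore measurable.

**Lemma B.3** (Noise inequality). *Fix $Z_1,\dots,Z_n\in[0,1]^r\times[K]$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent and $s$-sub-Gaussian. With $\Psi=\Lambda_nK^{2/3}n^{1/3}$,*

$$\mathbb E\sup_{h\in\mathcal H_K}\sum_{i=1}^n\{\varepsilon_ih(Z_i)-h(Z_i)^2\}\le3s^{4/3}\Psi.$$

*Proof.* We may assume $s>0$. First let $K=1$. Identify $h$ with its vector of values, which lies in the convex hull of the corner vectors and their negatives. Take $\Pi$ from Lemma B.2. Completing the square gives

$$\begin{aligned}\langle\varepsilon,h\rangle-\|h\|^2&=\langle\Pi\varepsilon,h\rangle-\|h\|^2+\langle\varepsilon,(I-\Pi)h\rangle\\&\le\tfrac14\|\Pi\varepsilon\|^2+\max_\chi|\langle\varepsilon,(I-\Pi)\chi\rangle|.\end{aligned}$$

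By independence, $\mathbb E\|\Pi\varepsilon\|^2=\sum_i\Pi_{ii}\mathbb E\varepsilon_i^2\le s^2\operatorname{rank}\Pi$. The last term is a maximum of at most $2(n+1)^r\le e^{2r\ell}$ variables, each $s\omega$-sub-Gaussian. The expected supremum is thus at most

$$\frac{s^2n\ell^{2r}}{4\omega^2}+2s\omega\sqrt{r\ell}.$$

For $\omega^3=sn\ell^{2r}/\sqrt{r\ell}$, this equals $\frac94s^{4/3}\Lambda_nn^{1/3}$.

For general $K$, the supremum splits into a sum over the arms. Apply the bound to each observed arm, and use $\Lambda_{n_a}\le\Lambda_n$ and $\sum_an_a^{1/3}\le K^{2/3}n^{1/3}$. □

### B.3 Proof of Theorem 3.1

Put $h=(\widehat f-f_0)/(2B)$ and $v_i=2Bh(Z_i)$. By Lemma B.1, both $h$ and $h^2$ belong to $\mathcal H_K$.

**Error on the sample.** Compare with $f_0$ in (1) and sum over the arms. The tolerances total at most $\Psi$, so

$$\sum_iv_i^2\le2\sum_i(\xi_i+b_i)v_i+\Psi.$$

Insert $2b_iv_i\le2\beta^2+v_i^2/2$, multiply by four, and rearrange. This gives

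$$\sum_iv_i^2\le\sum_i(8\xi_iv_i-v_i^2)+8n\beta^2+4\Psi.$$

The sum on the right equals $4B^2\sum_i\{(4\xi_i/B)h(Z_i)-h(Z_i)^2\}$. Conditional on the inputs, Lemma B.3 applies with $s=4\sigma/B$. Therefore

$$\mathbb E\sum_iv_i^2\le\{12B^2(4\sigma/B)^{4/3}+4\}\Psi+8n\beta^2.\tag{5}$$

**Error at a fresh point.** Let $Z_1',\dots,Z_n'$ be an independent copy of the inputs. The function $w=h^2$ takes values in $[0,1]$, so $w\ge w^2$. Consequently,

$$\sum_i\{w(Z_i')-3w(Z_i)\}\le\sup_{\psi\in\mathcal H_K}\sum_i\big[2\{\psi(Z_i')-\psi(Z_i)\}-\psi(Z_i')^2-\psi(Z_i)^2\big].$$

Exchanging $Z_i$ and $Z_i'$ preserves the joint law of the inputs. On the right, it changes only the sign of the $i$th difference. We may therefore multiply the differences by independent uniform signs $\varepsilon_i$ without changing the expected supremum. Separating the two samples and applying Lemma B.3 with $s=2$ yields

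$$\mathbb E\sum_i\{w(Z_i')-3w(Z_i)\}\le2\,\mathbb E\sup_{\psi\in\mathcal H_K}\sum_i\{2\varepsilon_i\psi(Z_i)-\psi(Z_i)^2\}\le16\Psi.$$

Multiplying by $4B^2$, we obtain

$$n\,\mathbb E\{\widehat f(Z)-f_0(Z)\}^2\le3\,\mathbb E\sum_iv_i^2+64B^2\Psi.$$

Together with (5), this proves the theorem with $C_0=64B^2+36B^2(4\sigma/B)^{4/3}+12$. □

## C Details of the Regret Bound

### C.1 Inverse-gap weighting at one context

The next lemma is deterministic. The vector $g$ represents the mean rewards at one context, and $f_m$ represents their estimates in epoch $m$.

**Lemma C.1** (From squared error to regret). *Let $g\in[-G_{\max},G_{\max}]^K$ and $\Delta(a)=\max g-g(a)$. Let $f_1=0$, let $f_2,f_3,\ldots\in\mathbb R^K$, and let $p_m=\mathrm{IGW}(f_m,\gamma_m)$ with $\gamma_m>0$. Put*

$$e_m=\sum_ap_m(a)\{f_{m+1}(a)-g(a)\}^2.$$

*Then, for every $\bar m\ge1$,*

$$\sum_{m\le\bar m}2^m\sum_ap_m(a)\Delta(a)\le16G_{\max}+\sum_{m\le\bar m}2^m\Big(\frac{4K}{\gamma_m}+32\gamma_me_m\Big).$$

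*Proof.* Write $\Delta_m(a)=\max f_m-f_m(a)$. The greedy arm has probability at least $1/K$, so the definition of $p_m$ gives

$$\sum_ap_m(a)\Delta_m(a)\le\frac K{\gamma_m},\qquad\frac1{p_m(a)}\le K+\gamma_m\Delta_m(a).\tag{6}$$

Define

$$\phi_m=\max_a\big\{|f_m(a)-g(a)|-\tfrac12\Delta(a)\big\}\ge0.$$

Every arm has $f_m(a)\le\max g+\phi_m$, and an optimal arm has $f_m(a)\ge\max g-\phi_m$. Thus $|\max f_m-\max g|\le\phi_m$, and

$$|\Delta_m(a)-\Delta(a)|\le\tfrac12\Delta(a)+2\phi_m.\tag{7}$$

In particular $\Delta\le2\Delta_m+4\phi_m$. By (6),

$$\sum_ap_m(a)\Delta(a)\le2K/\gamma_m+4\phi_m.\tag{8}$$

Next apply the arithmetic–geometric mean inequality, followed by (6) and (7):

$$\begin{aligned}|f_{m+1}(a)-g(a)|&\le\sqrt{\frac{e_m}{p_m(a)}}\le2\gamma_me_m+\frac1{8\gamma_mp_m(a)}\\&\le2\gamma_me_m+\frac K{8\gamma_m}+\frac3{16}\Delta(a)+\frac{\phi_m}4.\end{aligned}$$

Subtracting $\Delta(a)/2$ and maximizing over $a$ gives the recursion

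$$\phi_{m+1}\le\frac{\phi_m}4+\frac K{8\gamma_m}+2\gamma_me_m.$$

Multiply by $2^{m+1}$ and sum over $m<\bar m$. Since $\phi_1\le G_{\max}$, the sum $\Sigma=\sum_{m\le\bar m}2^m\phi_m$ satisfies

$$\Sigma\le2G_{\max}+\frac\Sigma2+\sum_{m\le\bar m}2^m\Big(\frac K{4\gamma_m}+4\gamma_me_m\Big).$$

Solve for $\Sigma$, and sum (8) with weights $2^m$. □

### C.2 The estimated chart

The majority argument below is standard; see Hsu & Sabato (2016). The perturbation identity is that of Dey et al.

**Lemma C.2** (Chart error). *We have $\mathbb E\delta^2\le18D_0/N$. If $\delta\le\tau$, then Step 2 of Algorithm 1 returns a nearby chart, and $\|\widehat L-L\|_{\rm op}\le2\kappa_0^2\delta$.*

*Proof.* Put $\delta_j=\|\widehat P_j-P\|_{\rm op}$. Let $\mu$ be the least number such that more than $k/2$ indices have $\delta_j\le\mu$. The corresponding estimates lie within $2\mu$ of one another, so the selected ball has radius at most $2\mu$. That ball contains one of these estimates, because two majorities intersect. Hence $\delta\le3\mu$. At least $k/2$ indices have $\delta_j\ge\mu$, so $\mu^2\le\frac2k\sum_j\delta_j^2$. Assumption 4 now gives the first claim.

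Suppose $\delta\le\tau$, and let $J=[\,I_r\mid0\,]^\top$. For a unit vector $v\in\mathbb R^r$,

$$\|\widehat Vv\|=\|\widehat PJv\|\ge\|PJv\|-\delta=\|Vv\|-\delta\ge\frac1{2\kappa_0}.$$

Thus the chart is accepted, and $\|\widehat L\|_{\rm op}\le2\kappa_0$. Put

$$Q=I_d-JL=\begin{pmatrix}0&-W\\0&I_{d-r}\end{pmatrix},\qquad\text{so that}\qquad\|Q\|_{\rm op}^2\le1+\|W\|_{\rm op}^2=\|L\|_{\rm op}^2\le\kappa_0^2.$$

Since $LJ=I_r$, we have $LQ=0$ and hence $PQ=0$. Since $\widehat LJ=I_r$ and $\widehat L\widehat P=\widehat L$,

$$\widehat L-L=\widehat LQ=\widehat L(\widehat P-P)Q.$$

This gives the operator-norm bound. The Frobenius norm is at most $\sqrt r$ times as large, and so is at most $\rho^*$. □

### C.3 Proof of Theorem 3.3

Let $\mathcal L=\{\delta\le\tau\}$. Lemma C.2 and Markov's inequality give the stated bound on $\mathbb P(\mathcal L^c)$.

**Rounds outside the epochs.** Each round has regret in $[0,2G_{\max}]$. On $\mathcal L$, Assumption 3 shows that the box is almost surely nondegenerate and contained in $\mathcal R$. It is built from $n_{\rm box}\ge T_1/2$ contexts that are independent of the chart. By exchangeability, a fresh projected context lies beyond a given face with probability at most $1/(n_{\rm box}+1)$. There are $2r$ faces. The initial rounds, the event $\mathcal L^c$, and the discarded rounds therefore contribute expected regret at most

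$$2G_{\max}\{T_1+T\,\mathbb P(\mathcal L^c)+4rT/T_1\}.\tag{9}$$

**Retained rounds.** Let $\mathcal E\subseteq\mathcal L$ be the event that, in addition, the box has positive probability. On $\mathcal L\setminus\mathcal E$, almost surely no round is retained. Condition on an outcome of the first $T_1$ rounds in $\mathcal E$, and write $\mathbb E_0$ for the conditional expectation. Let $\nu$ be the law of $X$ given $\widehat LX\in\widehat{\mathcal B}$.

Put $\bar m=\lfloor\log_2T\rfloor$. The first $\bar m$ epochs contain $2^{\bar m+1}-2\ge T-1$ rounds, so they cover every retained round up to time $T$. Run the process past the horizon until these epochs are complete. This can only increase the regret. Given the history before an epoch, its observations are i.i.d. with context law $\nu$.

Draw a test context $X\sim\nu$ independently of the epochs, and put $U=\widehat S(\widehat LX)$. Apply Lemma C.1 with

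$$g(a)=g_a(LX),\qquad f_m(a)=\widehat f_m(U,a).$$

The $\mathbb E_0$-expectation of its left side is exactly the expected regret of the $\bar m$ epochs. Moreover, $\mathbb E_0e_m$ is the mean squared prediction error of $\widehat f_{m+1}$ under the context–arm law that generated its data.

To bound that error, put $f_0(u,a)=g_a(\widehat S^{-1}u)$. Each $f_0(\cdot,a)$ belongs to $\mathcal F_V$, because $\widehat{\mathcal B}\subseteq\mathcal R$. By Lemma C.2,

$$|g_a(LX)-f_0(U,a)|=|g_a(LX)-g_a(\widehat LX)|\le\beta:=2\kappa_0^2L_gC_X\delta.$$

Apply Theorem 3.1 conditionally on the history before epoch $m$, with $b_i=g_{A_i}(LX_i)-f_0(Z_i)$. Using $(x+y)^2\le2x^2+2y^2$, we get

$$\mathbb E_0e_m\le2C_0\Lambda_T(K/2^m)^{2/3}+50\beta^2.$$

We also have $e_m\le4B^2$, and Lemma C.2 gives $\mathbb E\beta^2\le72D^2/N$. Average over the initial rounds. The conditions on $\alpha$ and $\zeta$ yield

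$$\mathbb E[\mathbf 1_{\mathcal E}e_m]\le C_1\,\Xi(2^{m-1}),$$

where $C_1$ depends only on $c$, $B$ and $\sigma$. The learning rates $\gamma_m$ are deterministic. By Lemma C.1, the retained rounds on $\mathcal E$ therefore contribute at most

$$16G_{\max}+(8+16C_1)\sum_{m\le\bar m}2^m\sqrt{K\,\Xi(2^{m-1})}.$$

Since $2^{\bar m}\le T$, the sum is at most $4\sqrt{K\alpha}\,T^{2/3}+2\sqrt{K\zeta}\,T$. Adding (9) proves (2). □

### C.4 Proof of Corollary 3.4

(i) We have $N\ge n_{\rm sub}/(2k)$ and $k\le8\log(2T^2)$. Hence

$$1/N\le16\log(2T^2)/n_{\rm sub}.\tag{10}$$

Also $(2r+1)/3\le q_r$. The tuning (3) therefore meets the hypotheses of Theorem 3.3, with $c$ independent of $K$ and $T$.

By (4) and (10), $6\sqrt{D_0/N}\le\tau$. Markov's inequality gives $\mathbb P(\delta_j>\tau/3)\le1/4$ for each block. The proof of Lemma C.2 shows that $\delta>\tau$ requires at least $k/2$ of these independent events. By Hoeffding's inequality, $\mathbb P(\delta>\tau)\le e^{-k/8}\le T^{-2}$. Substituting into (2) proves the first bound. The other two follow by inserting the stated values of $T_1$.

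(ii) Here $N=\lfloor T_1/2\rfloor\ge T_1/3$, so $\zeta\ge1/(3N)$. For large $T$, Theorem 3.3 applies with $c=1/(1+3D^2)$. The four terms of (2) have orders

$$T^{2/3},\qquad K^{5/6}\Lambda_T^{1/2}T^{2/3},\qquad K^{1/2}T^{2/3},\qquad T^{1/3}.$$

The second dominates, and $\Lambda_T^{1/2}=O((\log T)^{(2r+1)/6})$. □
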